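# Homogeneous Polynomial Approximation: Kroó's Conjecture via Adapted Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kroó conjectured that every continuous function on the boundary of an origin-symmetric convex body in $\mathbb R^d$ is a uniform limit of sums of two homogeneous polynomials. This is known for planar bodies, polytopes and smooth bodies. We prove it for all symmetric convex bodies in all dimensions. The error in degree $n$ is at most $C_d(\omega(f,1/n)+\|f\|/\log n)$, with a constant independent of the body. The order $1/\log n$ is exact for $f=1$ on every body with a non-smooth boundary point. The proof covers the surface by cells adapted to its geometry, approximates on a parallelepiped attached to each cell, and joins the pieces with fast-decreasing homogeneous polynomials.

## 1 Introduction

By the Weierstrass theorem, polynomials are dense in the continuous functions on any compact subset of $\mathbb R^d$. Much less is known when only homogeneous polynomials, or *forms*, are allowed. Let $d\ge2$, let $K=-K\subset\mathbb R^d$ be a convex body with norm $\|\cdot\|$, and let $S=\partial K$. Write $H_n$ for the space of real forms of degree $n$. A form is even or odd, so two are needed to approximate a general function.

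**Conjecture (Kroó; see [4, 8, 17]).** *Every $f\in C(S)$ is a uniform limit of sums $h_n+h_{n+1}$ with $h_n\in H_n$ and $h_{n+1}\in H_{n+1}$.*

Even the case $f=1$ is difficult: it asks for forms of even degree with $h_n(x)/\|x\|^n\to1$ uniformly. To our knowledge, the conjecture has remained open for every $d\ge3$. The natural approach is to approximate locally and add up the pieces, and it meets two obstacles.

- A convex surface can be flat in one direction, curved in another and have a corner in a third. No single shape or size of cell suits all its points.
- Every local approximant makes an error outside its own cell. The number of cells can grow like a power of $n$, and their errors can accumulate at one singular point.

We take our plan from the work of Li, Zhang, Zeng and Fan on ReLU networks [12], which builds on Totik's work on polytopes [15]. They replace the uniform grid by parallelepipeds fitted to the domain, apply a tensor-product Jackson kernel on each, and use fast-decreasing functions to stop the pieces from interfering. In our problem the cells must also depend on the degree, and the fast-decreasing functions must themselves be forms. Constructing these forms is the main step.

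### 1.1 Main results

For $f\in C(S)$, let $\|f\|_S=\max_S|f|$ and
$$\omega(f,\delta)=\sup\{|f(x)-f(x')|:x,x'\in S,\ \|x-x'\|\le\delta\}.$$

**Theorem 1.1.** *For each $d\ge2$ there is a constant $C_d$ with the following property. Let $K\subset\mathbb R^d$ be any origin-symmetric convex body, let $n\ge2$, and let $f\in C(S)$ satisfy $f(-x)=(-1)^nf(x)$. Then some $h\in H_n$ satisfies*
$$\|f-h\|_S\le C_d\left(\omega\Big(f,\frac1n\Big)+\frac{\|f\|_S}{\log n}\right).$$

Applying this to the even and odd parts of a function proves the conjecture. The logarithmic term cannot be improved.

**Theorem 1.2.** *Suppose that $K$ has two distinct supporting hyperplanes at some boundary point. Then there is $c_K>0$ such that $\|1-h\|_S\ge c_K/\log n$ for all even $n\ge4$ and all $h\in H_n$.*

Taking $n$-th roots in the case $f=1$ gives the following.

**Corollary 1.3.** *For every norm on $\mathbb R^d$ and every even $n\ge n_0(d)$, there is a positive definite $h\in H_n$ with*
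$$\big|h(x)^{1/n}-\|x\|\big|\le\frac{C_d}{n\log n}\|x\|\qquad(x\in\mathbb R^d).$$
*This order is optimal for every non-smooth norm.*

The paper thus makes three contributions:

1. **Density without regularity.** Convexity and symmetry suffice in every dimension.
2. **An exact rate.** The distance from $1$ to $H_n$, for even $n$, has order $1/\log n$ on every non-smooth body, including every polytope.
3. **Fast-decreasing forms.** We construct forms that are bounded below on a prescribed cell and whose absolute values have a bounded sum over all cells.

### 1.2 Why powers of supporting forms are not enough

On a smooth surface, one localizes by multiplying by a high power of a supporting linear form. A single conical point shows the limitation of this device.

**Example 1.4.** Let $K=\{x\in\mathbb R^3:\sqrt{x_1^2+x_2^2}+|x_3|\le1\}$. The supporting form at $a_\theta=\frac12(\cos\theta,\sin\theta,1)$ is $y_\theta(x)=x_1\cos\theta+x_2\sin\theta+x_3$. We have
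$$y_\theta(a_\varphi)^n=\cos^{2n}\frac{\varphi-\theta}2,\qquad y_\theta(0,0,1)^n=1.$$
About $\sqrt n$ of these powers are needed to cover the circle $\{a_\varphi\}$, and all of them equal $1$ at the apex. A local error of order $1/\log n$ cannot absorb such an overlap.

The forms constructed below also decay toward such singular points. They require no classification of the singularities of $S$.

### 1.3 Related work

**Approximation by forms.** Varjú [17] and Benko and Kroó [4] settled the planar case, and Totik [14] gave an elementary proof of it. Table 1 lists the main higher-dimensional cases. Rates under smoothness assumptions were studied in [9], and [8] surveys the problem. Combining a partition of unity with homogenization by a supporting form is the method used for smooth bodies in [4]. For arbitrary norms, Barvinok's sums of squares [2] give relative error $O_d(\log n/n)$ in the setting of Corollary 1.3. The opposite regime, of low degree and high dimension, is studied for the cross-polytope in [11].

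| Reference | Bodies | Conclusion |
|---|---|---|
| [17] | $d=2$; polytopes; $C^2$ with positive curvature | density |
| [4] | $d=2$; $C^{1+\varepsilon}$ boundary | density |
| [10] | one supporting hyperplane at each point | density |
| [2] | all | $\Vert x\Vert^n$ up to a factor polynomial in $n$ |
| **Theorem 1.1** | **all** | **density, and $\Vert x\Vert^n$ up to a factor $1+O_d(1/\log n)$** |

*Table 1. Approximation by forms on origin-symmetric convex surfaces.*

**Localization and weighted approximation.** Our cells are Macbeath regions, familiar from cap coverings [3], and we measure distances with Thompson's metric [13]. Choosing such regions through a metric net follows [1]. Fast-decreasing polynomials without the homogeneity constraint go back to [7] and are central to [15]. The logarithmic rate of approximation with the weight $e^{-|t|}$ goes back to Freud, Giroux and Rahman [6]. We prove the version we need with a generating function of Meixner–Pollaczek type; related complex-analytic arguments appear in [5].

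## 2 Approximation on a convex surface

### 2.1 Notation and definitions

In Sections 2–5, the positive constants $c,C$ depend only on $d$. Put
$$\kappa=4d(2d+1),\qquad N=\Big\lfloor\frac n{\kappa+3}\Big\rfloor,\qquad m=n-(\kappa+2)N.$$
For bounded $n$, Theorem 1.1 holds with $h=0$. We therefore assume that $N$ is large in terms of $d$. In particular, $N\ge4$ and $N\le m\le2N$.

Let $K^\circ$ be the set of linear forms $y$ with $|y(x)|\le\|x\|$ for all $x$. We say that $y\in K^\circ$ *supports* $a\in S$ if $y(a)=1$. Define
$$s_y(x)=1+\frac1N-y(x).$$
Then $1/N\le s_y\le3$ on $S$. For $a,x\in S$ and $w\in\mathbb R^d$, set
$$|w|_a=\max_{y\in K^\circ}\frac{|y(w)|}{s_y(a)},\qquad D(x,a)=\max_{y\in K^\circ}\frac{s_y(x)}{s_y(a)},\qquad L(x,a)=\max\{D(x,a),D(a,x)\}.$$
The *cell* of radius $r$ at $a$ is $B_a(r)=\{x\in\mathbb R^d:|x-a|_a\le r\}$.

Taking $y$ to support $a$ shows that $D(x,a)\ge1$. The function
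$$\tau(x,a)=\log L(x,a)=\max_y|\log s_y(x)-\log s_y(a)|$$
is a continuous metric on $S$. From the definitions and the identity $|x-a|_a=\max_y|s_y(x)/s_y(a)-1|$, we obtain
$$|w|_a\le N\|w\|,\qquad |w|_a\le L(x,a)|w|_x,\tag{2.1}$$
$$|x-a|_a\le\min\{D(x,a),\,L(x,a)-1\},\tag{2.2}$$
$$\tau(x,a)\le2|x-a|_a\quad\text{if }|x-a|_a\le\tfrac12.\tag{2.3}$$

We use four classical facts.

- **Auerbach's lemma.** Every finite-dimensional normed space has a basis with $|t|_\infty\le\|\sum t_ie_i\|\le|t|_1$.
- **Minkowski's centroid inclusion.** A $d$-dimensional convex body $\Gamma$ with centroid $\ell$ satisfies $\Gamma-\ell\subset-d(\Gamma-\ell)$.
- **Chebyshev's growth inequality.** If a polynomial $q$ of degree at most $k$ is bounded by $1$ on the unit ball of a norm $|\cdot|$, then $|q(z)|\le(2|z|)^k$ outside that ball.
- **Jackson's theorem on a cube** [16]. A continuous function on $[-1,1]^d$ can be approximated by a polynomial of total degree at most $N$, with error at most $C$ times its modulus of continuity at $1/N$.

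The following linear form takes the place of a tangent hyperplane.

**Lemma 2.1.** *For every $a\in S$ there is $\ell_a\in K^\circ$ with $\ell_a(a)\ge1-1/N$ and*
$$D(x,a)\le1+(d+1)N(1-\ell_a(x))\qquad(x\in S).\tag{2.4}$$

*Proof.* Let $\ell_a$ be the centroid of $\Gamma=\{y\in K^\circ:y(a)\ge1-1/N\}$, and let $y_0$ support $a$. Given $y\in K^\circ$, put $\theta=1/(Ns_y(a))\in(0,1]$ and $y'=(1-\theta)y_0+\theta y$. Then $y'\in\Gamma$, and
$$\frac{s_y(x)}{s_y(a)}=N\theta s_y(x)\le Ns_{y'}(x)=1+N(1-y'(x)).$$
By the centroid inclusion, $\ell_a=(y'+dy'')/(d+1)$ for some $y''\in\Gamma$. Since $y''(x)\le1$, we get $1-y'(x)\le(d+1)(1-\ell_a(x))$. ∎

Since $s_{\ell_a}(a)\le2/N$, we have $|\ell_a(w)|\le2|w|_a/N$. Hence, on $B_a(1/6)$,
$$|\ell_a-1|\le\frac4{3N},\qquad c\le\ell_a^N\le C,\qquad \ell_a^N\text{ is }C\text{-Lipschitz for }|\cdot|_a.\tag{2.5}$$
We write $S_a=\{x\in S:\ell_a(x)\ge0\}$.

### 2.2 Ideas for proving Theorem 1.1

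The proof has three steps.

- We approximate a function supported on a cube by a polynomial, allowing the error to grow away from the cube.
- We transfer this to a parallelepiped in the hyperplane $\{\ell_a=1\}$ and homogenize. By Lemma 2.1, the growth of the norm absorbs the growth of the error.
- We multiply each local approximant by a fast-decreasing form, which makes the errors summable.

These steps are the next three theorems, proved in Sections 3, 4 and 5.

**Theorem 2.2.** *Let $\gamma=1/(d+2)$. Suppose that $G:\mathbb R^{d-1}\to\mathbb R$ is $1$-Lipschitz for $|\cdot|_1$ and vanishes for $|t|_\infty>2d+7$. Then there is a polynomial $q$ of degree at most $N$ such that*
$$|G(t)-q(t)|\le\frac C{\log N}\Big(1+\frac{\gamma|t|_\infty}N\Big)^N\qquad(t\in\mathbb R^{d-1}).$$

**Theorem 2.3.** *Let $a\in S$.*

*(i) Suppose that $g:S\to[-1,1]$ is $1$-Lipschitz for $|\cdot|_a$ and vanishes outside $B_a(1/12)$. Then some $Q\in H_m$ satisfies $|Q-g|\le C/\log N$ on $S_a$.*

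*(ii) For every $f\in C(S)$, some $F\in H_N$ satisfies $|F-\ell_a^Nf|\le C(\omega(f,1/n)+\|f\|_S/n)$ on $S_a$.*

**Theorem 2.4.** *For every $a\in S$ there is $p_a\in H_{(\kappa+1)N}$ such that:*

*(i) on $B_a(1/6)$, we have $c\le p_a\le C$, and $p_a$ is $C$-Lipschitz for $|\cdot|_a$;*

*(ii) $|p_a(x)|\le C\,L(x,a)^{-(2d+1)}$ for all $x\in S_a$.*

### 2.3 Proof of Theorem 1.1

We first decompose the surface.

**Lemma 2.5.** *There are a finite set $A\subset S$ and functions $\varphi_a:S\to[0,1]$, $a\in A$, with $\sum_a\varphi_a=1$. Each $\varphi_a$ vanishes outside $B_a(1/12)$ and is $C$-Lipschitz for $|\cdot|_a$. Moreover,*
$$\sum_{a\in A}L(x,a)^{-(2d+1)}\le C\qquad(x\in S).\tag{2.6}$$

*Proof.* Let $\rho=1/50$, and let $A$ be a maximal $\rho$-separated subset of $(S,\tau)$. Fix $x\in S$ and $\Lambda\ge1$. By (2.2), the points $a\in A$ with $L(x,a)\le\Lambda$ lie in $B_x(\Lambda)$. Two distinct such points satisfy $|a-a'|_a\ge\rho/2$ by (2.3), and hence $|a-a'|_x\ge\rho/(2\Lambda)$ by (2.1). Comparing volumes gives
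$$\#\{a\in A:L(x,a)\le\Lambda\}\le(1+4\Lambda^2/\rho)^d\le C\Lambda^{2d}.$$
Summing over dyadic ranges of $L(x,a)$ proves (2.6).

Put $\psi_a=(2\rho-\tau(\cdot,a))_+$ and $\varphi_a=\psi_a/\sum_{a'}\psi_{a'}$. The denominator is at least $\rho$ by maximality, and it has at most $C$ nonzero terms at each point. Thus $\varphi_a$ is $C$-Lipschitz for $\tau$.

Suppose that $\varphi_a(x)\ne0$. Then $L(x,a)\le e^{1/25}$, so $|x-a|_a<1/12$ by (2.2). If $x'\in S$ and $|x-x'|_a\le1/4$, then (2.1) and (2.3) give $\tau(x,x')\le4|x-x'|_a$. If instead $|x-x'|_a>1/4$, then $|\varphi_a(x)-\varphi_a(x')|\le1\le4|x-x'|_a$. This proves the Lipschitz bound for $|\cdot|_a$. ∎

*Proof of Theorem 1.1.* Put $\varepsilon=\omega(f,1/n)+\|f\|_S/\log n$. For $a\in A$, define
$$g_a=\frac{\varphi_a}{p_a\ell_a^N}\quad\text{on }S\cap B_a(1/6),\qquad g_a=0\quad\text{elsewhere on }S.$$
By (2.5), Theorem 2.4(i) and Lemma 2.5, the function $g_a$ is bounded by $C$ and is $C$-Lipschitz for $|\cdot|_a$ on $S\cap B_a(1/6)$. It vanishes outside $B_a(1/12)$, so it is $C$-Lipschitz on all of $S$.

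Theorem 2.3 gives $Q_a\in H_m$ and $F_a\in H_N$ such that, on $S_a$,
$$|Q_a-g_a|\le\frac C{\log n},\qquad |F_a-\ell_a^Nf|\le C\varepsilon.$$
The form $h_a=p_aQ_aF_a$ has degree $(\kappa+1)N+m+N=n$. Since $p_ag_a\ell_a^N=\varphi_a$, on $S_a$ we have
$$|h_a-\varphi_af|\le|p_a|\Big(|Q_a|\,|F_a-\ell_a^Nf|+|Q_a-g_a|\,\|f\|_S\Big)\le C\varepsilon\,L(\cdot,a)^{-(2d+1)}.$$
If $x\in S_a$, then $\varphi_a(-x)=0$, because $\ell_a>0$ on $B_a(1/6)$. If $x\notin S_a$, we apply both statements to $-x$ and use the common parity of $h_a$ and $f$. Thus every $x\in S$ satisfies
$$\big|h_a(x)-(\varphi_a(x)+\varphi_a(-x))f(x)\big|\le C\varepsilon\big(L(x,a)^{-(2d+1)}+L(-x,a)^{-(2d+1)}\big).$$
Sum over $a$ and use (2.6). The form $h=\frac12\sum_{a\in A}h_a$ satisfies $\|f-h\|_S\le C\varepsilon$. ∎

## 3 Proof of Theorem 2.2

Put $\beta=\gamma/(2d)$ and $M=\frac\beta{2\pi}\log N$.

**Step 1: Smoothing with a Jackson kernel.** Let $J(u)$ be the multiple of $(\sin(u/4)/u)^4$ with integral $1$. It is nonnegative, has a finite first absolute moment, and has Fourier transform supported in $[-1,1]$. Let $G_M$ be the convolution of $G$ with $\prod_iMJ(Mt_i)$. Since $G$ is $1$-Lipschitz and $\|G\|_{L^1}\le C$,
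$$\|G-G_M\|_\infty\le\frac CM,\qquad G_M(t)=\int_{[-M,M]^{d-1}}\sigma(\xi)e^{i\xi\cdot t}\,d\xi,\qquad|\sigma|\le C.\tag{3.1}$$

**Step 2: Replacing exponentials by polynomials.** The function
$$\xi(w)=\frac{2\beta}\pi\log\frac{1+w}{1-w}$$
maps the unit disc onto the strip $|\operatorname{Im}\xi|<\beta$. For real $u$, expand
$$e^{i\xi(w)u}=\sum_{j\ge0}\pi_j(u)w^j.$$
Since $\xi(0)=0$, each $\pi_j$ is a polynomial of degree at most $j$. Cauchy's estimate gives $|\pi_j(u)|\le e^{\beta|u|}$.

A real $\xi\in[-M,M]$ corresponds to $w=\tanh(\pi\xi/(4\beta))$, for which $1-|w|\ge e^{-\pi M/(2\beta)}=N^{-1/4}$. Keeping the terms with $j\le\sqrt N$ therefore gives a polynomial $E_\xi$ with
$$|e^{i\xi u}-E_\xi(u)|\le\eta\,e^{\beta|u|},\qquad\eta=N^{1/4}e^{-N^{1/4}}.$$
Consequently $|e^{i\xi\cdot t}-\prod_iE_{\xi_i}(t_i)|\le C\eta\,e^{\gamma|t|_\infty/2}$.

Substitute these products into the integral in (3.1) and take the real part. We obtain a polynomial $q$ of degree at most $k=(d-1)\lfloor\sqrt N\rfloor\le N$ with
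$$|G(t)-q(t)|\le\frac CM+CM^{d-1}\eta\,e^{\gamma|t|_\infty/2}\le\frac C{\log N}e^{\gamma|t|_\infty/2}.\tag{3.2}$$

**Step 3: Comparing the weights.** Put $u=\gamma|t|_\infty/N$. If $u\le1$, then $e^{u/2}\le1+u$, and (3.2) gives the assertion.

If $u>1$, then $G(t)=0$. By (3.2), $|q|\le C$ on $[-1,1]^{d-1}$. Chebyshev's growth inequality and the bound $(1+u)^N\ge u^k2^{N-k}$ give
$$|q(t)|\le C(2Nu/\gamma)^k\le C(4N/\gamma)^k2^{-N}(1+u)^N\le\frac C{\log N}(1+u)^N,$$
because $k\le d\sqrt N$. ∎

## 4 Proof of Theorem 2.3

Write $\ell=\ell_a$ and $X=\{z:\ell(z)=1\}$. The map $x\mapsto z=x/\ell(x)$ is a homeomorphism from $\{x\in S:\ell(x)>0\}$ onto $X$, and $\|z\|=1/\ell(x)\ge1$. By continuity, it suffices to prove both estimates where $\ell(x)>0$.

**Step 1: The adapted parallelepiped.** Let $e_1,\dots,e_{d-1}$ be an Auerbach basis of $(\ker\ell,|\cdot|_a)$. Parametrize $X$ by
$$z(t)=z_0+\sum_it_ie_i,\qquad z_0=a/\ell(a).$$
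By (2.1), $|z_0-a|_a\le2$. For $z=z(t)$ and $x=z/\|z\|$, the estimates (2.1), (2.2) and (2.4) give
$$|z-a|_a\le N(\|z\|-1)+D(x,a)\le1+(d+2)N(\|z\|-1).$$
Hence
$$|t|_\infty\le3+(d+2)N(\|z(t)\|-1).\tag{4.1}$$
It follows that $1+\gamma|t|_\infty/N\le(1+3\gamma/N)\|z(t)\|$. Since $m\ge N$,
$$\Big(1+\frac{\gamma|t|_\infty}N\Big)^N\le C\|z(t)\|^m.\tag{4.2}$$

**Step 2: Transferring $g$ to the parallelepiped.** On $X$, define $G(z)=\|z\|^mg(z/\|z\|)$. Let
$$Z=\{z\in X:z/\|z\|\in B_a(1/6)\}.$$
By (2.5), $\|z\|\le1+2/N$ on $Z$. Thus (4.1) shows that $G(z(t))=0$ for $|t|_\infty>2d+7$.

Let $z,z'\in Z$, and let $y$ support $x=z/\|z\|$. Then $1/N=s_y(x)\ge\frac56s_y(a)$, so
$$\|z\|-\|z'\|\le y(z-z')\le\frac2N|z-z'|_a.$$
By symmetry, the same bound holds for the absolute value of the left side. Together with (2.1), this gives
$$\left|\frac z{\|z\|}-\frac{z'}{\|z'\|}\right|_a\le|z-z'|_a+N\big|\|z\|-\|z'\|\big|\le3|z-z'|_a.$$
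Since $m\le2N$, these bounds show that $G$ is $C$-Lipschitz on $Z$ for $|\cdot|_a$.

The support of $G$ lies in the relative interior of $Z$. So $G$ is locally $C$-Lipschitz on $X$, and therefore $C$-Lipschitz on the convex set $X$. In particular, $t\mapsto G(z(t))$ is $C$-Lipschitz for $|\cdot|_1$.

**Step 3: Homogenization.** Theorem 2.2 and (4.2) give a polynomial $q$ on $X$, of degree at most $N$, with
$$|G(z)-q(z)|\le\frac C{\log N}\|z\|^m.$$
Since $N\le m$, the expression $Q(x)=\ell(x)^mq(x/\ell(x))$ defines a form in $H_m$. For $x\in S$ with $\ell(x)>0$ and $z=x/\ell(x)$,
$$|Q(x)-g(x)|=\|z\|^{-m}|q(z)-G(z)|\le\frac C{\log N}.$$
This proves (i).

**Step 4: Approximating $f$.** Let $\chi$ equal $0$ on $[0,\frac12]$, equal $1$ on $[1,\infty)$, and be linear in between. Put $\tilde f(z)=\chi(\|z\|)f(z/\|z\|)$, with $\tilde f(0)=0$. Its modulus of continuity $\Omega$ on $(\mathbb R^d,\|\cdot\|)$ is subadditive and satisfies
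$$\Omega(\delta)\le\omega(f,4\delta)+2\delta\|f\|_S.$$

Auerbach's lemma gives a parallelepiped $E$ with $4K\subset E\subset4dK$. Let $r$ be a best approximation to $\tilde f$ on $E$ of degree at most $N$. Then $|r|\le2\|f\|_S$ on $E$. By Jackson's theorem and $n\le CN$,
$$\max_E|\tilde f-r|\le C\Omega(4d/N)\le C\Omega\big(1/(4n)\big)\le C\big(\omega(f,1/n)+\|f\|_S/n\big).$$
For $\|z\|>4$, Chebyshev's growth inequality gives $|r(z)|\le2\|f\|_S(\|z\|/2)^N$, and so $|r(z)-\tilde f(z)|\le3\cdot2^{-N}\|f\|_S\|z\|^N$. Hence, whenever $\|z\|\ge1$,
$$|r(z)-f(z/\|z\|)|\le C\big(\omega(f,1/n)+\|f\|_S/n\big)\|z\|^N.$$
The form $F(x)=\ell(x)^Nr(x/\ell(x))$ satisfies (ii). ∎

## 5 Proof of Theorem 2.4

By Lemma 2.1, the power $\ell_a^N$ is small on $S_a$ wherever $D(x,a)$ is large. We need a second factor that is small where the reverse ratio $D(a,x)$ is large, as it is at the apex in Example 1.4. We build it from linear forms that equal $1$ at $a$, chosen so that at least one of them nearly vanishes at each such point.

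**Step 1: A family of linear forms.** Let $y_0$ support $a$. For $y\in K^\circ$ with $1-y(a)\ge1/N$, put
$$v_y=\frac{y_0-y}{1-y(a)}.$$
Then
$$v_y(a)=1,\qquad|v_y(w)|\le\frac{s_{y_0}(a)+s_y(a)}{1-y(a)}|w|_a\le3|w|_a.\tag{5.1}$$

Fix $j_0=j_0(d)\ge2$ such that $7^d\sum_{j\ge j_0}2j\,2^{-j/2}\le1/8$. For $j\ge j_0$, let
$$V_j=\{v_y:y\in K^\circ,\ N(1-y(a))\ge2^j\}.$$
This set is empty when $2^j>2N$. By (5.1), it lies in the ball of radius $3$ for the norm dual to $|\cdot|_a$. It therefore contains a $2^{-j/(2d)}$-net for that norm with at most $7^d2^{j/2}$ elements.

List the elements of all these nets as $v_i=v_{y_i}$, $1\le i\le k$, keeping repetitions between different levels. Let $j_i$ be the level of $v_i$. The choice of $j_0$ gives
$$\sum_{i=1}^k2j_i2^{-j_i}\le\frac18.\tag{5.2}$$
Define
$$b_i=\frac{2j_i}Nv_i=\theta_i(y_0-y_i)\quad(1\le i\le k),\qquad b_0=y_0-\sum_{i=1}^kb_i,$$
where $\theta_i=2j_i/(N(1-y_i(a)))\le2j_i2^{-j_i}$. In particular, $\sum_i\theta_i\le1/8$.

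Up to an overall sign, every signed sum $\sum_{i=0}^k\pm b_i$ equals
$$y_0-2\sum_{i\in I}b_i=\Big(1-2\sum_{i\in I}\theta_i\Big)y_0+\sum_{i\in I}2\theta_iy_i$$
for some $I\subset\{1,\dots,k\}$. This is a convex combination of elements of $K^\circ$. Thus
$$\sum_{i=0}^k|b_i(x)|\le\|x\|.\tag{5.3}$$

**Step 2: A form divisible by all of them.** Expand $y_0^N=(b_0+\dots+b_k)^N$ and keep the terms that contain each of $b_1,\dots,b_k$:
$$P=\sum_{\substack{|\alpha|=N\\ \alpha_1,\dots,\alpha_k\ge1}}\binom N\alpha b^\alpha=\sum_{I\subset\{1,\dots,k\}}(-1)^{|I|}(y_0-b_I)^N.\tag{5.4}$$
Here $\alpha=(\alpha_0,\dots,\alpha_k)$ and $b_I=\sum_{i\in I}b_i$. The second equality is inclusion–exclusion.

By (5.3), $|P|\le1$ on $S$. Moreover, for $x\in S$ and each $i\ge1$,
$$|P(x)|\le\sum_{|\alpha|=N}\alpha_i\binom N\alpha|b(x)^\alpha|=N|b_i(x)|\Big(\sum_{l=0}^k|b_l(x)|\Big)^{N-1}\le2j_i|v_i(x)|.\tag{5.5}$$

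**Step 3: Estimates on the cell.** Let $x\in B_a(1/6)$, and evaluate the linear forms at $x$ unless another argument is shown. We have $|y_0-1|\le1/(6N)$, and (5.1) gives $\frac12\le v_i\le\frac32$. Hence
$$j_i/N\le b_i\le3\theta_i\quad(i\ge1),\qquad b_0\ge y_0-\tfrac38>0.$$
All terms of the multinomial expansion of $y_0^N$ are therefore nonnegative, and $0\le y_0-b_i\le1$ for $i\ge1$. Since $2^{j_i}\le2N$, we have $j_i\le N$, and so
$$(y_0-b_i)^{N-1}\le\exp\big(-(j_i-\tfrac16)(1-\tfrac1N)\big)\le e^{7/6-j_i}\le4\cdot2^{-j_i}.\tag{5.6}$$
The terms with $\alpha_i=0$ add up to $(y_0-b_i)^N$. By (5.2) and (5.6),
$$e^{1/6}\ge y_0^N\ge P\ge y_0^N-\sum_{i=1}^k(y_0-b_i)^N\ge\frac56-\frac18>\frac12.\tag{5.7}$$

Differentiating the last expression in (5.4) in a direction $w$ gives
$$\partial_wP=Ny_0(w)\sum_I(-1)^{|I|}(y_0-b_I)^{N-1}+\sum_{i=1}^kNb_i(w)\sum_{I\not\ni i}(-1)^{|I|}(y_0-b_i-b_I)^{N-1}.$$
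By inclusion–exclusion, the first sum over $I$ consists of some of the terms in the multinomial expansion of $y_0^{N-1}$. It therefore lies in $[0,y_0^{N-1}]$. Likewise, the sum over $I\not\ni i$ lies in $[0,(y_0-b_i)^{N-1}]$. Using $N|y_0(w)|\le|w|_a$ together with (5.1), (5.2) and (5.6), we obtain
$$|\partial_wP|\le\Big(e^{1/6}+24\sum_ij_i2^{-j_i}\Big)|w|_a\le3|w|_a.\tag{5.8}$$

**Step 4: Decay away from the cell.** Let $x\in S$, and put $R=D(x,a)$ and $\Lambda=D(a,x)$. We claim that
$$|P(x)|\le CR\,\Lambda^{-1/(4d)}.\tag{5.9}$$
If $\Lambda<2^{j_0+1}$, this follows from $|P(x)|\le1\le R$.

Otherwise choose $y\in K^\circ$ with $s_y(a)=\Lambda s_y(x)$. Since $s_y(x)\ge1/N$,
$$1-y(a)\ge\frac{s_y(a)}2\ge\frac\Lambda{2N}.$$
Let $j\ge j_0$ satisfy $2^j\le\Lambda/2<2^{j+1}$. Then $v_y\in V_j$. As $s_{y_0}(x)\le R/N$,
$$|v_y(x)|\le\frac{s_y(x)+s_{y_0}(x)}{1-y(a)}\le\frac2\Lambda+\frac{2R}\Lambda\le\frac{4R}\Lambda.$$
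Choose $v_i$ of level $j$ within distance $2^{-j/(2d)}$ of $v_y$. Both forms equal $1$ at $a$, so (2.2) gives
$$|v_i(x)-v_y(x)|=|(v_i-v_y)(x-a)|\le2^{-j/(2d)}R.$$
By (5.5), $|P(x)|\le2jR\,(4/\Lambda+2^{-j/(2d)})$. Since $2^{j+1}\le\Lambda<2^{j+2}$, this proves (5.9).

**Step 5: Combining the two factors.** Set
$$p_a=P^\kappa\ell_a^N\in H_{(\kappa+1)N}.$$
Property (i) follows from (2.5), (5.7), (5.8) and the convexity of $B_a(1/6)$.

For $x\in S_a$, Lemma 2.1 gives
$$0\le\ell_a(x)^N\le e^{-N(1-\ell_a(x))}\le e^{-(R-1)/(d+1)}.$$
Since $\kappa=4d(2d+1)$, it follows from (5.9) that
$$|p_a(x)|\le CR^\kappa e^{-R/(d+1)}\Lambda^{-(2d+1)}\le C(R\Lambda)^{-(2d+1)}\le C\,L(x,a)^{-(2d+1)}.$$
This is (ii). ∎

## 6 Sharpness of the rate

We show that a form close to $1$ on $S$ cannot follow a corner on scales much smaller than $1/(n\log n)$.

*Proof of Theorem 1.2.* Let $y_1\ne y_2$ both support $a\in S$. They are linearly independent, so there is a vector $v$ with $\|v\|=1$ and $y_1(v)=-y_2(v)=\mu\in(0,1]$. The function $W(t)=\|a+tv\|$ then satisfies
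$$1+\mu|t|\le W(t)\le1+|t|.$$

Let $h\in H_n$ and $\varepsilon=\|1-h\|_S$. We may assume that $\varepsilon\le1/\log n$. Put $\delta=1/(n\log n)$ and $q(t)=h(a+tv)-1$. For real $t$, homogeneity gives
$$|q(t)-(W(t)^n-1)|\le\varepsilon W(t)^n.\tag{6.1}$$
In particular,
$$|q(t)|\le(n|t|+\varepsilon)(1+|t|)^n\le2n|t+i\delta|(1+|t|)^n.$$

The rational function $q(\zeta)/(\zeta+i\delta)$ has no finite pole in the closed upper half-plane. Its log-modulus is therefore at most the Poisson integral of its boundary values. At a point of that half-plane with $|\zeta|\le\delta$, the Poisson integral of $\log(1+|t|)$ is at most
$$\delta+\frac1\pi\int_{\mathbb R}\frac{\log(1+\delta|u|)}{1+u^2}\,du\le C\delta\log\frac1\delta\le\frac Cn.$$
Thus $|q(\zeta)|\le C_1/\log n$ on the upper half of the disc $|\zeta|\le\delta$, for an absolute constant $C_1\ge1$. Since $q$ has real coefficients, the bound holds on the whole disc.

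For $t=\lambda\delta$ with $0<\lambda\le1/2$, Cauchy's estimates give
$$q(t)+q(-t)-2q(0)\le\frac{2C_1}{\log n}\cdot\frac{\lambda^2}{1-\lambda^2}\le\frac{3C_1\lambda^2}{\log n}.$$
On the other hand, $1+\mu nt\le W(\pm t)^n\le e$, so (6.1) gives
$$q(t)+q(-t)-2q(0)\ge\frac{2\mu\lambda}{\log n}-8\varepsilon.$$
Taking $\lambda=\mu/(3C_1)$ yields $\varepsilon\ge\mu^2/(24C_1\log n)$. ∎

## 7 Conclusions and future directions

Kroó's conjecture holds for every origin-symmetric convex body, at a rate that is uniform over all bodies of a given dimension. A single non-smooth boundary point already forces the worst possible order for the constant function.

We have not tracked the growth of $C_d$, and it would be useful to know how large the degree must be in terms of the dimension. Our forms are not claimed to be convex or to be sums of squares, and the best rates under those constraints are separate questions. Finally, the cells $B_a(r)$ may support finer estimates in which the term $1/\log n$ is replaced by a quantity that measures the local smoothness of the surface.
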